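# On the Probability that Vanilla Adam Ends in a Narrow Minimum under Heavy-Tailed Data and Index Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that Adam resamples a fixed dataset forever, and that the $N$ data points come from a distribution with tail index $\nu\in(1,2)$. How likely is it to end in a narrow local minimum? We answer this question for multi-well objectives on the line, and hence coordinatewise for separable objectives, with additive noise, $\alpha_k\propto k^{-r}$ and $1-\beta_{2,k}\propto k^{-2r}$. If $r\nu>1$, the probability stays bounded away from zero as $N$ grows. If $r\nu<1$, it equals $N^{-\min\{\kappa,\nu-1\}+o(1)}$, where $\kappa>0$ is computed from the basin widths through a finite eigenvalue problem. We also show that $\kappa$ is the exact tail exponent of the last visit to a narrow basin when every sample is fresh. The cap $\nu-1$ comes from redrawing a single outlier, and it can make unlimited resampling polynomially worse than one pass over the same data.

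## 1 Introduction

Convergence theorems for Adam (Kingma & Ba, 2015) usually bound a gradient norm. On an objective with several wells, such a bound does not say which well is reached. Heavy-tailed noise matters for this choice, because one large gradient can carry the iterate over a barrier.

Oowada & Iiduka (2026) separate two sources of randomness in Adam: drawing data from a heavy-tailed population, and drawing indices from a fixed dataset. The second has bounded noise. In their analysis, the heavy tail enters through constants that worsen as the dataset grows. Their distinction suggests the following question.

> If Adam resamples a heavy-tailed dataset of size $N$ forever, how does the probability of ending in a narrow minimum depend on $N$?

Once the second-moment estimate has absorbed the largest data points, every later step is small. The choice of a well is then final, and a bad choice is not repaired by more epochs. We show that the probability of a bad choice follows a power law in $N$, and we determine its exponent.

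### 1.1 Related Works and Contributions

| Reference | Method | Sampling | Step size | Conclusion on narrow wells |
|---|---|---|---|---|
| Pavlyukevich (2007) | Lévy flight | Fresh | Decaying noise | Not eliminated |
| Wang et al. (2022), Wang & Rhee (2025) | Clipped SGD | Fresh | Constant $\eta\to0$ | Fraction of time tends to $0$ |
| Theorem 1 | Vanilla Adam | Fresh | $k^{-r}$ | Visited after step $K$ with probability $K^{-\kappa+o(1)}$ |
| Theorem 2 | Vanilla Adam | Index | $k^{-r}$ | Final with probability $N^{-\min\{\kappa,\nu-1\}+o(1)}$ |

**Selection of minima under heavy tails.** Pavlyukevich (2007) found a threshold between trapping and perpetual hopping for cooled Lévy flights. Our threshold $r\nu=1$ is its analogue. The closest work is that of Wang et al. (2022) and Wang & Rhee (2025), who showed that clipped heavy-tailed SGD avoids narrow minima. Measuring a basin by the number of bounded jumps needed to leave it is their idea. For Adam, each jump also slows all later motion, and this feedback produces a new exponent. Pavasovic et al. (2023) studied finite datasets, but for the tails of the stationary law of multi-pass SGD.

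**Adam under heavy-tailed noise.** Liu (2026), Jin et al. (2026) and Oowada & Iiduka (2026) give stationarity rates. Zhou et al. (2020) and the preprint arXiv:2612.09576 study escape from a well at small learning rates. Two mechanisms in our lower bounds have precedents. One early outlier slows Adam in Chezhegov et al. (2025), and a run of large gradients pushes AdaGrad-Norm over a maximum in arXiv:2612.48379. We know of no earlier rate in $N$ for the minimum that Adam selects.

**Contributions.**

1. For index sampling, we find the exact exponent of the probability of ending in a narrow basin (Theorem 2).
2. For fresh samples, we find the exact tail exponent of the last visit to a narrow basin (Theorem 1). The two exponents can differ (Corollary 1).
3. On the test function of Oowada & Iiduka (2026), a suitable learning rate leads to the basin of the global minimizer with probability tending to one. This happens when their moment condition fails strictly, and does not happen when it holds (Corollary 2).

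## 2 Preliminary and Width of Minima

Let $F(x;\xi)=f(x)+\xi x$ for $x\in\mathbb R$, so that the stochastic gradient at step $k$ is $g_k=f'(x_k)+\zeta_k$.

- For the **expected risk**, the $\zeta_k$ are i.i.d. with law $\mathcal D$.
- For the **empirical risk**, $\xi_1,\dots,\xi_N$ are drawn once from $\mathcal D$, and $\zeta_k=\xi_{\iota_k}$ with i.i.d. uniform indices $\iota_k$.

Vanilla Adam starts from any fixed $x_1$, with $m_0=v_0=0$ and $\epsilon_0>0$, and iterates
$$m_k=\beta_{1,k}m_{k-1}+(1-\beta_{1,k})g_k,\qquad v_k=\beta_{2,k}v_{k-1}+(1-\beta_{2,k})g_k^2,$$
$$\hat m_k=\frac{m_k}{1-\prod_{j\le k}\beta_{1,j}},\qquad \hat v_k=\frac{v_k}{1-\prod_{j\le k}\beta_{2,j}},\qquad x_{k+1}=x_k-\frac{\alpha_k\hat m_k}{\sqrt{\hat v_k}+\epsilon_0}.$$
On a separable objective in any dimension, each coordinate follows this recursion.

**Condition 1.**

- **(C1)** $f\in C^1(\mathbb R)$, $|f'|\le G$ and $\liminf_{|x|\to\infty}\operatorname{sign}(x)f'(x)>0$. The derivative has finitely many zeros and changes sign at each.
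- **(C2)** $\mathcal D$ has mean zero, and $t^\nu\mathcal D(\pm\xi>t)\to C_\pm\in(0,\infty)$ as $t\to\infty$, where $\nu\in(1,2)$.
- **(C3)** $\alpha_k=\alpha k^{-r}$ and $\beta_{2,k}=1-\tilde\beta k^{-2r}$, where $\alpha>0$, $r\in[1/2,1)$ and $\tilde\beta\in(0,1]$. The sequence $\beta_{1,k}\in[0,1)$ decays at least geometrically.

Condition (C3) includes the classical choice $\alpha_k=\alpha/\sqrt k$, $\beta_{2,k}=1-1/k$. For $\mathfrak h$-Hölder gradients, Oowada & Iiduka (2026) take $r=1/(1+\mathfrak h)$, geometric $\beta_{1,k}$, and $1-\beta_{2,k}\propto k^{-s}$ with $s>2r$. Their experiments use $s=2.01r$, and we work at the endpoint $s=2r$. Under (C2), their moment condition can be met exactly when $r\nu>1$.

Under (C3), no step is longer than
$$\Delta=\alpha\sqrt{\Big(1-\prod_{j\ge1}\beta_{2,j}\Big)\Big/\tilde\beta}.$$
Let $a_i$ be the local minima of $f$. The basin $B_i$ is the open interval between the local maxima (or $\pm\infty$) adjacent to $a_i$. Call $a_i$ and $B_i$ **wide** if $[a_i-\Delta,a_i+\Delta]\subset B_i$, and **narrow** otherwise. Write $i\to j$ if $B_j$ meets $(a_i-\Delta,a_i+\Delta)$. Let $A$ be the closure of the union of the narrow basins, and let $D>\Delta$ be the smallest distance from a wide minimum to $A$.

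**Condition 2.**

- **(C4)** There is a narrow minimum, a chain of arrows leads from each narrow minimum to a wide one, and $D/\Delta$ is not an integer.

Put $\omega(y)=y/\sqrt{1+y^2}$, and let $\Pi(dy)=\nu C_\pm|y|^{-1-\nu}dy$ on $\pm y>0$. For $0\le q<\nu$, define a matrix indexed by the narrow minima:
$$Q_{ij}(q)=\int\Big[(1+y^2)^{q/2}\,\mathbf 1\{a_i-\Delta\omega(y)\in B_j\}-\mathbf 1\{i=j\}\Big]\Pi(dy).$$
Let $\Lambda(q)$ be its largest real eigenvalue.

**Proposition 1.** *$\Lambda$ is continuous and strictly increasing, and $\Lambda(0)<0$.*

Indeed, the entries are continuous in $q$. The off-diagonal ones are nonnegative and nondecreasing, and the diagonal ones increase strictly. The Perron–Frobenius theorem gives the first two claims. The matrix $Q(0)$ generates a Markov chain killed on entering a wide basin, and (C4) makes killing certain. This gives the third.

We can now define the exponent. Let $\varrho=r$ if $r>1/2$, and $\varrho=(1-\tilde\beta)/2$ if $r=1/2$. Set
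$$\theta=\frac1\nu-\varrho,\qquad \sigma=1-\frac1\nu,\qquad n=\lfloor D/\Delta\rfloor,\qquad q_*=\sup\{q\in[0,\nu):\Lambda(q)<0\},$$
$$\kappa=\min\{\theta q_*,\ n\sigma\}.$$
If $r\nu<1$, then $\kappa>0$. Finally, let $L=\sup\{k:x_k\in A\}$, and let $\mathcal E$ be the event that the iterates stay in one narrow basin from some step on. Thus $\mathcal E\subset\{L=\infty\}$.

## 3 Analysis for Expected Risk Under Power-Law Noise

The proofs of Theorems 1 and 2 are in Appendices A–C.

**Theorem 1.** *Assume (C1)–(C4), and let every sample be fresh.*

1. *If $r\nu<1$, then $\mathbb P(L\ge K)=K^{-\kappa+o(1)}$ as $K\to\infty$.*
2. *If $r\nu>1$, then $\mathbb P(\mathcal E)>0$.*

The formula for $\kappa$ has an informal explanation. When $r\nu<1$, the effective step size at step $k$ is about $k^{-1/\nu}$. A gradient that is $y$ times the current scale moves the iterate by $-\Delta\omega(y)$ and multiplies the denominator by $\sqrt{1+y^2}$. There are then three ways to be in a narrow basin late in the run.

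- The iterate avoids the wide basins while the denominator grows. This costs $K^{-\theta q_*}$ when $q_*<\nu$.
- One early outlier freezes the iterate. This costs $K^{-\theta\nu}$.
- A burst of $n+1$ jumps removes it from a wide basin. This costs $K^{-n\sigma}$.

The equation $\Lambda(q)=0$ is a Cramér condition, of the kind familiar from self-similar Markov processes (Lamperti, 1972; Rivero, 2005). The upper bound excludes all cheaper routes with one Lyapunov function.

## 4 Analysis for Empirical Risk Under Index Sampling

Let $\mathbb P_N$ denote probability over both the dataset and the indices.

**Theorem 2.** *Assume (C1)–(C4), and run Adam forever with index sampling.*

1. *If $r\nu<1$, then, as $N\to\infty$, both $\mathbb P_N(\mathcal E)$ and $\mathbb P_N(L=\infty)$ equal*
$$N^{-\min\{\theta q_*,\ n(1-1/\nu),\ \nu-1\}+o(1)}.$$
2. *If $r\nu>1$, then $\liminf_{N\to\infty}\mathbb P_N(\mathcal E)>0$.*

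The first two terms say that $N$ data points, reused without limit, are worth $N$ fresh steps. The third has no counterpart in Theorem 1. With probability about $N^{1-\nu}$, the dataset contains a point of size almost $N$. Redrawing it a bounded number of times in quick succession removes Adam from a basin of any fixed width.

### 4.1 One Pass versus Unlimited Resampling

One pass through the dataset consists of $N$ fresh steps. The two theorems therefore give the following.

**Corollary 1.** *Assume (C1)–(C4), $r\nu<1$, $n\ge2$ and $\theta q_*>\nu-1$. Then $\kappa>\nu-1$. One pass ends in $A$ with probability at most $N^{-\kappa+o(1)}$, whereas unlimited index sampling ends there with probability $N^{-(\nu-1)+o(1)}$.*

For example, suppose that there is one narrow minimum, at the center of a basin of half-width $\Delta\omega(y_0)$. Then
$$\frac{\Lambda(q)}{C_++C_-}=\nu\int_0^{y_0}\frac{(1+y^2)^{q/2}-1}{y^{1+\nu}}\,dy-y_0^{-\nu}.$$
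Since $(1+y^2)^{q/2}-1\le qy^2/2$, we have $q_*=\nu$ whenever $y_0^2\le2(2-\nu)/\nu^2$. Take $\alpha_k=\alpha/\sqrt k$, $\beta_{2,k}=1-1/k$, $\nu=3/2$, $n\ge3$ and half-width at most $\Delta/2$. One pass then fails with probability at most $N^{-1+o(1)}$, and unlimited resampling with probability $N^{-1/2+o(1)}$.

### 4.2 The Multi-Well Test Function

The objective used by Oowada & Iiduka (2026) is a sum over coordinates of the function given by
$$f(0)=0,\qquad f'(x)=\operatorname{sign}(x)\min\{|x|^{\mathfrak h},1\}+\pi\sin(2\pi x),\qquad \mathfrak h\in(0,1].$$
It has infinitely many local minima, and its global minimizer is $0$.

**Corollary 2.** *Consider this objective in any fixed dimension. Assume (C2) in each coordinate, and (C3) with $r=1/(1+\mathfrak h)$ and $\Delta=1/2$. Let $p_N$ be the probability that, under index sampling, every coordinate eventually stays in the basin of $0$. If $\nu<1+\mathfrak h$, then $p_N\to1$. If $\nu>1+\mathfrak h$, then $\limsup p_N<1$.*

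The proof is in Appendix D. The region $\nu<1+\mathfrak h$ is where their experiments report larger gradient norms. With this schedule, it is also where more data makes Adam find the global well.

## 5 Conclusion

We determined the power law in the dataset size for the probability that Adam ends in a narrow minimum. Its exponent is set by three effects: slowing by the second-moment estimate, bursts of jumps, and reuse of one outlier. Our analysis does not cover nonseparable objectives, constant positive $\beta_1$, or the boundary $r\nu=1$.

## A Lemmas for Theorems 1 and 2

We condition on the dataset, so the $\zeta_k$ are i.i.d. with a law $\mu$ of mean $\bar\mu$. This law is either $\mathcal D$ or an empirical law. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\zeta_1,\dots,\zeta_{k-1}$, and stopping times refer to this filtration. Positive constants $c,C$ do not depend on $k,K,N,T$ or $\mu$.

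**Normal form.** Put $w_k^2=(1-\beta_{2,k})/\prod_{j=2}^k\beta_{2,j}$. Then $w_k\asymp k^{-\varrho}$, and $w_k$ is nonincreasing because $w_k^2/w_{k-1}^2=(1-1/k)^{2r}/\beta_{2,k}\le1$. Define
$$S_k=\Big(\sum_{j<k}w_j^2g_j^2\Big)^{1/2},\qquad R_k=\frac{S_k}{w_k},\qquad \Delta_k=\alpha\sqrt{\frac{1-\prod_{j\le k}\beta_{2,j}}{\tilde\beta}},\qquad e_k=\frac{\epsilon_0\Delta_k}{\alpha_k},$$
$$M_k=R_k+e_k,\qquad u_k=\frac{g_k}{\sqrt{R_k^2+g_k^2}+e_k},\qquad x_k^+=x_k-\Delta_ku_k.$$
Here $\Delta_k\uparrow\Delta$ and $e_k\asymp k^r$. The sequences $S_k,R_k,e_k,M_k$ are nondecreasing, and
$$S_{k+1}^2=w_k^2(R_k^2+g_k^2),\qquad R_{k+1}^2\ge R_k^2+g_k^2.\tag{1}$$
Since $v_k=(1-\beta_{2,k})(R_k^2+g_k^2)$, the Adam step is $-\Delta_k\hat m_k/(\sqrt{R_k^2+g_k^2}+e_k)$. The denominator is at least $\max_{j\le k}|g_j|$. Also, $\hat m_k$ is a convex combination of $g_1,\dots,g_k$ with weight at least $1-\beta_{1,k}$ on $g_k$. Hence
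$$|x_{k+1}-x_k|\le\Delta,\qquad |x_{k+1}-x_k^+|\le2\Delta\beta_{1,k}.\tag{2}$$

Define the decreasing functions
$$\Gamma_\mu(M)=\frac1M+\int\min\Big\{|\xi|,\frac{\xi^2}M\Big\}d\mu,\qquad \Sigma_\mu(M)=\sum_{i\ge0}\Gamma_\mu(2^iM).$$
Both $u_k^2$ and $|u_k-g_k/M_k|$ are at most $\min\{|g_k|/M_k,\ g_k^2/M_k^2\}$. Therefore
$$|M_k\mathbb E_ku_k-f'(x_k)-\bar\mu|+M_k\mathbb E_ku_k^2\le C\,\Gamma_\mu(M_k).\tag{3}$$
Consider the steps with $M_k\in[M,2M)$. By (1), all but the last have $\sum g_k^2\le4M^2$, so together they have $\sum u_k^2\le5$. Thus, pathwise, for any $\tau$ and $j\ge1$,
$$\sum_{k\ge\tau}\Gamma_\mu(M_k)^ju_k^2\le5\sum_{i\ge0}\Gamma_\mu(2^iM_\tau)^j.\tag{4}$$

**Two classes of laws.** Call $\mu$ **$(\varepsilon,T)$-regular** if $|\bar\mu|\le\varepsilon$, $\Gamma_\mu(T)\le\varepsilon$, and
$$\big|\mu(\pm\xi>t)/\mathcal D(\pm\xi>t)-1\big|\le\varepsilon\qquad(0\le t\le T).$$
Call $\mu$ **tame** if $\mu(|\xi|>t)\le8\mathcal D(|\xi|>t)$ for all $t$. The law $\mathcal D$ is tame, and regular with $T=\infty$. Throughout, $\varepsilon$ is a sufficiently small constant.

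We have $\mathbb P_k(|g_k|>t)\le Ct^{-\nu}$ for $0<t\le T$ if $\mu$ is regular, and for all $t>0$ if $\mu$ is tame. Integrating the tails gives, for $M\ge e_1$,
$$\Gamma_\mu(M)\le CM^{1-\nu}+\varepsilon\ \ \text{(regular)},\qquad \Sigma_\mu(M)\le CM^{1-\nu}\ \ \text{(tame)}.\tag{5}$$

**Lemma 1.** *Let $\mu$ be $(\varepsilon,T)$-regular, $0<\delta<1/\nu$ and $0<p<\nu$.*

1. *$\mathbb P_j(R_k<k^{1/\nu-\delta})\le C\exp(-ck^\delta)$ if $j\le k/2$ and $2k^{1/\nu-\delta}\le T$.*
2. *$\mathbb E\cosh x_k\le Ck$.*
3. *$\mathbb E(w_k\min\{R_k,T\})^p\le Ck$. If $\mu$ is tame, then $\mathbb E_jS_k^p\le S_j^p+Ck$. If also $r\nu<1$, then $\mathbb P(R_k>k^{1/\nu+\delta})\to0$ uniformly in $\mu$.*

*Proof.* (1) Each of the $k-j$ draws exceeds $2k^{1/\nu-\delta}$ with probability at least $ck^{-1+\nu\delta}$. For large $k$, one such draw suffices.

(2) Taylor's formula, (3) and (5) give
$$\mathbb E_k\cosh x_k^+\le\cosh x_k+M_k^{-1}\big[-\Delta_kf'(x_k)\sinh x_k+C(\varepsilon+e_k^{1-\nu})\cosh x_k\big].$$
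For large $k$, the bracket is bounded above by (C1). By (2), $\mathbb E\cosh x_{k+1}\le e^{2\Delta\beta_{1,k}}(\mathbb E\cosh x_k+C)$, and the claim follows.

(3) Subadditivity gives $S_k^p\le S_j^p+\sum_{j\le i<k}w_i^p|g_i|^p$ and $(w_k\min\{R_k,T\})^p\le\sum_{i<k}w_i^p\min\{|g_i|,T\}^p$. These prove the moment bounds. If $r\nu<1$, then $\varrho p<1$, so for any $\mu$,
$$\mathbb ER_k^p\le Ck\Big(1+\int|\xi|^pd\mu\Big).\tag{6}$$
Apply Markov's inequality with $p$ close to $\nu$. ∎

**Lemma 2.** *Let $\mu$ be the empirical law of $N$ samples. Fix $\varepsilon$ and a small $\delta>0$, and let $T\ge N^{1/\nu-\delta}$. Over the draw of the dataset:*

1. *$\mathbb E\min\{1,\Gamma_\mu(T)\}^j\le CN^{-\min\{j\sigma,\nu-1\}+O(\delta)}$ for integers $j\ge1$.*
2. *$\mu$ fails to be $(\varepsilon,T)$-regular with probability at most $CN^{1-\nu+O(\delta)}+4\exp(-cNT^{-\nu})$.*
3. *$\mu$ is tame with probability at least $7/8$, and then $\max_i|\xi_i|\le CN^{1/\nu}$.*

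*Proof.* We have $\mathbb E\Gamma_\mu(T)=\Gamma_{\mathcal D}(T)\le CN^{-\sigma+\delta}$, which is (1) for $j=1$. The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centered $X_i$ and $p\in[1,2]$. With $p=\nu-\delta$ and $\nu\sigma=\nu-1$, it gives
$$\mathbb E|\bar\mu|^p+\mathbb E\Gamma_\mu(T)^p\le CN^{1-\nu+O(\delta)}.$$
This proves (1) for $j\ge2$, and it controls the first two requirements of regularity.

For the uniform empirical distribution function $G_N$, the ratio $G_N(s)/s$ is a reverse martingale. Doob's inequality and Chernoff's bound give the classical estimates (Daniels, 1945; Wellner, 1978)
$$\mathbb P\Big(\sup_s\frac{G_N(s)}s>8\Big)\le\frac18,\qquad \mathbb P\Big(\sup_{s\ge s_0}\Big|\frac{G_N(s)}s-1\Big|>\varepsilon\Big)\le2e^{-Ns_0\varepsilon^2/3}.$$
Apply them to $|\xi|$ and $\pm\xi$ by the quantile transform. Finally, tameness gives $1/N\le Ct^{-\nu}$ for all $t<\max_i|\xi_i|$. ∎

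**Lemma 3 (trapping).** *Let $|\bar\mu|\le\varepsilon$, and let $\tau$ be a stopping time.*

1. *Let $b\in(0,1]$, and let $f'>0$ on $[y,y']$ with $y'-y>b\Delta$. If $x_\tau\le y$, then*
$$\mathbb P_\tau\big(\exists k>\tau:\ x_k\ge y'\text{ and }|u_j|\le b\text{ for }\tau\le j<k\big)\le C\,\Sigma_\mu(e_\tau).$$
*The mirror statement also holds.*
2. *For each compact $J\subset\bigcup_iB_i$, there are $b>0$ and compact intervals $J_i\subset B_i$ with the following property. If $x_\tau\in J\cap B_i$, the probability of leaving $J_i$ using only steps with $|u_j|\le b$ is at most $C\Sigma_\mu(e_\tau)$. If $J$ is a small neighborhood of a wide minimum, one can take $b=1$, which allows all steps.*

*Proof.* Part (2) follows by placing one interval from part (1) on each side of the minimum.

For (1), take $\eta>0$ with $b\Delta+2\eta<y'-y$. Choose smooth nondecreasing $\psi_0,\psi_1$ with values in $[0,1]$ as follows. The function $\psi_0$ is $0$ up to $y+b\Delta+\eta$ and $1$ from $y'-\eta$ on. The function $\psi_1$ is $0$ up to $y$, is $1$ from $y'$ on, and has positive derivative in between.

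Put $\lambda_k=C_1\Gamma_\mu(M_k)$ with $C_1$ large, and $U_k=\psi_0+\lambda_k\psi_1$. We may assume $\lambda_\tau\le1$, since the bound is otherwise trivial. The variable $\tilde u_k=u_k\mathbf 1\{|u_k|\le b\}$ also satisfies (3), because $|u_k-\tilde u_k|\le u_k^2/b$.

For $x_k<y'-\eta$, expand $\mathbb E_kU_k(x_k-\Delta_k\tilde u_k)$. The first-order term is at most $-c\lambda_k\psi_1'(x_k)/M_k$. The remainder of $\psi_0$ vanishes if $x_k\le y+\eta$. Otherwise it is at most $C\Gamma_\mu(M_k)/M_k$, and the first-order term absorbs it. Since $\lambda_k$ is nonincreasing,
$$\mathbb E_k\big[U_{k+1}(x_{k+1})\mathbf 1\{|u_k|\le b\}\big]\le U_k(x_k)+C\lambda_k\mathbb E_ku_k^2+C\beta_{1,k}.$$
Start from $U_\tau(x_\tau)=0$, kill the process when $|u_k|>b$, and stop when $x_k\ge y'-\eta$. Conclude by (4) and $\sum_{k\ge\tau}\beta_{1,k}\le C/e_\tau\le C\Sigma_\mu(e_\tau)$. ∎

By **the scaling limit** we mean $k\to\infty$, $\varepsilon\to0$, $e_k/R_k\to0$ and $R_k/T\to0$, uniformly over $x_k$ and over $(\varepsilon,T)$-regular laws. Let $C_b^2$ be the functions that are bounded together with two continuous derivatives. For $q\in[0,\nu)$, $Y\in(0,\infty]$ and $\phi\in C_b^2$, put
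$$W_k=\big(1+\min\{|g_k|,T\}^2/R_k^2\big)^{q/2}\,\mathbf 1\{|g_k|\le YR_k\},$$
$$\mathcal L\phi(x)=\int\Big[(1+y^2)^{q/2}\mathbf 1\{|y|\le Y\}\,\phi(x-\Delta\omega(y))-\phi(x)+\Delta\omega(y)\phi'(x)\Big]\Pi(dy).$$
The function $\mathcal L\phi$ is bounded and continuous.

**Lemma 4.** *The following hold in the scaling limit.*

1. *We have*
$$\mathbb E_k[W_k\phi(x_k^+)]-\phi(x_k)=-\frac\Delta{R_k}\big(f'(x_k)+o(1)\big)\phi'(x_k)+R_k^{-\nu}\big(\mathcal L\phi(x_k)+o(1)\big).$$
*Call these the drift term and the jump term. The jump term is exactly zero if $\phi$ vanishes on $[x_k-\Delta,x_k+\Delta]$.*
2. *Let $0<|d|<\Delta$ and $\eta>0$. There is a compact interval $I\not\ni0$ such that the event $g_k/R_k\in I$ has conditional probability at least $cR_k^{-\nu}$ and implies $|x_{k+1}-x_k-d|<\eta$. Call this event a $d$-jump with tolerance $\eta$.*

*Proof.* Write the left side in (1) as
$$-\Delta_k\phi'(x_k)\mathbb E_ku_k+\mathbb E_k\big[W_k\phi(x_k^+)-\phi(x_k)+\Delta_ku_k\phi'(x_k)\big].$$
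By (3) and (5), the first part is the drift term.

Let $y=g_k/R_k$. For each $t>0$, regularity gives $R_k^\nu\mathbb P_k(\pm y>t)\to C_\pm t^{-\nu}$. On $s\le|y|\le s'$, the bracket converges uniformly to the integrand of $\mathcal L\phi$. These integrands are bounded and equicontinuous in $y$ away from $\pm Y$, uniformly in $x_k$. So this range, multiplied by $R_k^\nu$, has the claimed limit.

Near $y=0$ the bracket is $O(y^2)$, and for large $|y|$ it is $O(1+W_k)$. By the tail bound, the two remaining ranges contribute $O(s^{2-\nu})$ and $O(s'^{\,q-\nu})$ after multiplication by $R_k^\nu$. Let $s\to0$ and $s'\to\infty$.

For (2), take a short interval around $\omega^{-1}(-d/\Delta)$ and use (2). ∎

**Lemma 5 (accessibility).** *For every nonempty open interval $I$ and every $k_0$, there are $k_1\ge k_0$ and $\bar R,p_0>0$ such that*
$$\mathbb P(x_{k_1}\in I,\ 2k_1<R_{k_1}<\bar R)\ge p_0$$
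*for all $(\varepsilon,T)$-regular $\mu$ with $\varepsilon$ small and $T$ large.*

*Proof.* First let $\mu=\mathcal D$. Fix a large $k\ge k_0$ and $0<d<\min\{\Delta,|I|/2\}$. Since $|x_{k+1}|\le|x_1|+k\Delta$, at most some number $j=j(k)$ of consecutive $\pm d$-jumps with tolerance $d/2$ lead from $x_{k+1}$ into $I$.

With positive probability, $|\zeta_k|$ is so large that $R_{k+1}>2(k+1+j)$ and $e_{k+1+j}/R_{k+1}$ is as small as Lemma 4 requires. Each of the jumps then has positive conditional probability. So the event has positive probability for some $k_1$ and $\bar R$.

The event is an open set of values of $(\zeta_1,\dots,\zeta_{k_1-1})$. Regular laws converge weakly to $\mathcal D$ as $\varepsilon\to0$ and $T\to\infty$, so the portmanteau theorem completes the proof. ∎

## B Proof of the Upper Bounds in Theorems 1 and 2

**Lemma 6.** *Let $0<q<q_*$ and $Y=\infty$. There are nonnegative $\psi_0,\dots,\psi_n\in C_b^2$, a set $A'\supset A$ with $\inf_{A'}\psi_0>0$, and a constant $C_1$ such that $U_\lambda=\sum_{j=0}^n\lambda^j\psi_j$ satisfies the following.*

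1. *In the scaling limit, if also $\lambda\to0$, $\lambda R_k^{\nu-1}\to\infty$ and $R_k^{\nu-1}/(1+x_k^2)\to\infty$, then eventually*
$$\mathbb E_k[W_kU_\lambda(x_k^+)]\le U_\lambda(x_k)+C\lambda^nR_k^{-\nu}.$$
2. *If $x_k\notin A'$, $|\bar\mu|\le\varepsilon$ and $C_1\Gamma_\mu(M_k)\le\lambda\le1$, then*
$$\mathbb E_kU_\lambda(x_k^+)\le U_\lambda(x_k)+C\lambda^n\mathbb E_ku_k^2.$$

*Proof.* **Construction.** Since $\Lambda(q)<0$, the vector $h=\int_0^\infty e^{tQ(q)}\mathbf 1\,dt$ is positive and $Q(q)h=-\mathbf 1$. Let $H=1+\max_ih_i$.

Take a smooth $\phi_\eta$ that equals $\sum_{i\text{ narrow}}h_i\mathbf 1_{B_i}$ outside the $\eta$-neighborhoods of the local maxima in $A$. Inside each neighborhood, let it equal $H$ near the maximum and be monotone on either side. As $\eta\to0$, dominated convergence gives $\mathcal L\phi_\eta(a_i)\to(Q(q)h)_i=-1$ at each narrow minimum. At a maximum $z\in A$, for a fixed small $\eta_0$,
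$$\mathcal L\phi_\eta(z)\le H\int\big((1+y^2)^{q/2}-1\big)\Pi(dy)-\Pi\{\eta<\Delta|\omega(y)|<\eta_0\}\longrightarrow-\infty.$$
Fix $\eta$ so that all these values are negative and $n(\Delta+\eta)+\eta<D$.

Choose a small $\eta'<\eta$ such that $\mathcal L\phi_\eta<0$ and $\phi_\eta>0$ on the closed $\eta'$-neighborhood $O$ of the critical points in $A$. Put $A'=A\cup O$. Points outside $A'$ are at distance more than $\eta'$ from $A$.

Next take a nonnegative $\chi\in C_b^2$ that is constant near each critical point, vanishes at distance at least $\eta$ from $A$, and satisfies
$$f'\chi'\ge0\text{ on }\mathbb R,\qquad |\chi'(x)|\ge c/(1+x^2)\text{ on }A\setminus O.$$
To obtain it, interpolate monotonically between $0$ at the minima and $1$ at the maxima in $A$, with an arctangent tail on any unbounded narrow basin. Let $\psi_0$ be $\phi_\eta$ plus a positive multiple of $\chi$ so small that $\mathcal L\psi_0\le-c$ on $O$.

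For $1\le j\le n$, let $\psi_j(x)=\Psi_j(\operatorname{dist}(x,A))$. Here $\Psi_j$ is smooth and nonincreasing, equals $1$ near $0$, has negative derivative on $[\eta',j(\Delta+\eta)]$, and vanishes from $j(\Delta+\eta)+\eta$ on.

A point at distance in $(0,D)$ from $A$ lies between a boundary point of $A$ and the adjacent wide minimum. Hence every $\psi_j$ lies in $C_b^2$, satisfies $f'\psi_j'\ge0$, and has $|f'|$ bounded below on the support of $\psi_j'$.

**Verification.** The drift term of $\psi_j$ is therefore at most $-c|\psi_j'(x_k)|/R_k$. There are three regions.

- On $O$, the jump terms sum to at most $R_k^{-\nu}(-c+o(1)+C\lambda)<0$.
- On $A\setminus O$, the drift term of $\psi_0$ is at most $-c/(R_k(1+x_k^2))$. It absorbs all jump terms.
- Outside $A'$, for $1\le j\le n$, the jump term of $\lambda^{j-1}\psi_{j-1}$ vanishes unless $\operatorname{dist}(x_k,A)\le j(\Delta+\eta)$. In that case it is at most $C\lambda^{j-1}R_k^{-\nu}$. The drift term of $\lambda^j\psi_j$ is then at most $-c\lambda^j/R_k$ and absorbs it. Only the jump term of $\lambda^n\psi_n$ remains.

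This proves (1). For (2), repeat the third argument with Taylor's formula and (3). The first-order terms are at most $-c\lambda^j|\psi_j'(x_k)|/M_k$. The remainders are at most $C\lambda^j\mathbb E_ku_k^2\le C\lambda^j\Gamma_\mu(M_k)/M_k$, and they vanish in the same places as the jump terms. ∎

Now let $r\nu<1$. Fix $0<q<\kappa/\theta$ and a small $\delta>0$. We treat both settings together.

- For the expected risk, put $T=T_1=N=\infty$ and $\gamma=0$, and omit terms containing $\gamma$.
- For the empirical risk, put $T=N^{1/\nu-\delta/2}$ and $T_1=N^{1/\nu-\delta}$ with $N$ large. Fix a dataset for which $\mu$ is $(\varepsilon,T)$-regular and $\gamma:=\Gamma_\mu(T_1)\le\varepsilon$.

Let $\tau$ be the first $k$ with $R_k\ge T_1$ or $k=N$. Define
$$\tilde S_k=w_k\min\{R_k,T_1\},\qquad \lambda_k=\max\{k^{-\sigma+2\delta},C_1\gamma\},\qquad V_k=\tilde S_k^qU_{\lambda_k}(x_k).$$

Call a step $k<\tau$ *good* if $k\ge k_0$, $R_k\ge k^{1/\nu-\delta}$ and $|x_k|\le\log^2k$. At a good step,
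$$e_k/R_k\le Ck^{r-1/\nu+\delta},\qquad R_k/T\le N^{-\delta/2},\qquad \lambda_kR_k^{\nu-1}\ge k^\delta.$$
So Lemma 6(1) applies if $k_0$ is large. Also $\tilde S_{k+1}^q\le S_k^qW_k$ by (1), and $S_k^qR_k^{-\nu}=w_k^qR_k^{q-\nu}\le Ck^{\theta q-1+2\delta}$. Thus
$$\mathbb E_kV_{k+1}\le V_k+Ck^{\theta q-1+2\delta}\lambda_k^n+C\beta_{1,k}\mathbb E_k\tilde S_{k+1}^q.$$

At any other step $k<\tau$, use $\mathbb E_kV_{k+1}\le C\mathbb E_k\tilde S_{k+1}^q$. By Lemma 1(1) and (2), the probability of such a step decays faster than any power of $k$. By Lemma 1(3) and Hölder's inequality, these steps and the momentum terms have bounded total expected contribution. Since $\theta q<n\sigma$, every bounded stopping time $\tau'\le\tau$ satisfies
$$\mathbb EV_{\tau'}\le C\big(1+\gamma^nN^{\theta q+2\delta}\big).\tag{7}$$

**Expected risk.** Let $\tau'$ be the first $k\ge K$ with $x_k\in A$. If $\tau'<\infty$ and $R_K\ge K^{1/\nu-\delta}$, then $V_{\tau'}\ge cK^{q(\theta-\delta)}$. By (7), Fatou's lemma and Lemma 1(1),
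$$\mathbb P(L\ge K)\le CK^{-q(\theta-\delta)}.$$
Let $\delta\to0$ and $q\uparrow\kappa/\theta$.

**Empirical risk.** By Lemma 1(1), the event $\mathcal G=\{R_\tau\ge T_1\}$ fails with probability at most $C\exp(-cN^\delta)$. On $\mathcal G$, we have $\tilde S_\tau\ge cN^{\theta-\delta}$.

From step $\tau$ until the first visit to $A'$, apply Lemma 6(2) with the nonincreasing values $\lambda=C_1\Gamma_\mu(M_k)\le C_1\gamma$. On $\mathcal G$, (2) and (4) give
$$\mathbb P_\tau(\exists k\ge\tau:x_k\in A')\le C\Big(U_{C_1\gamma}(x_\tau)+\sum_{i\ge0}\Gamma_\mu(2^iT_1)^n+\sum_{k\ge\tau}\beta_{1,k}\Big).$$
We bound the three terms on $\mathcal G$.

- The first is at most $CN^{-q(\theta-\delta)}V_\tau$, and (7) applies.
- The bound $\gamma\le1$ forces $\max_i|\xi_i|\le N$, so $\Gamma_\mu(M)\le2N^2/M$. Also $\gamma\ge1/N$. Hence the second is at most $C\gamma^n\log N$.
- The third has expectation at most $CN^{-q(\theta-\delta)}\sum_j\mathbb E\tilde S_j^q\sum_{k\ge j}\beta_{1,k}\le CN^{-q(\theta-\delta)}$.

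For our fixed dataset, we obtain
$$\mathbb P(L=\infty)\le CN^{O(\delta)}\big(N^{-\theta q}+\gamma^n\big).$$
By Lemma 2, the excluded datasets have probability at most $CN^{1-\nu+O(\delta)}$. Averaging with Lemma 2(1) gives
$$\mathbb P_N(L=\infty)\le CN^{-\min\{\theta q,\,n\sigma,\,\nu-1\}+O(\delta)}.$$
Let $\delta\to0$ and $q\uparrow\kappa/\theta$. ∎

## C Proof of the Lower Bounds in Theorems 1 and 2

Let $\mu$ be tame with $|\bar\mu|\le\varepsilon$, and take $J,J_i,b$ from Lemma 3(2). For $k\ge\tau$, the event $|u_k|>b$ implies $|g_k|>bS_\tau/w_k$. So if $x_\tau\in J\cap B_i$, then for $K\le\infty$,
$$\mathbb P_\tau(x_k\notin J_i\text{ for some }\tau\le k\le K)\le C\tau^{-(\nu-1)/2}+CS_\tau^{-\nu}\sum_{k<K}w_k^\nu.\tag{8}$$

**The case $r\nu>1$.** Here $\varrho=r$, so $\sum_kw_k^\nu<\infty$. Apply Lemma 5 near a narrow minimum. On its event, $S_{k_1}\ge ck_1^{1-r}$. For large $k_1$, the right side of (8) with $K=\infty$ is then below $1/2$. This proves Theorem 1(2). By Lemma 2, with probability at least $3/4$ a large dataset is tame and sufficiently regular. This proves Theorem 2(2).

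From now on, $r\nu<1$.

**Lemma 7.** *For every $\kappa'>\kappa$, there is a compact subset $J$ of the union of the narrow basins with the following property. For every $\delta>0$, there are $\varepsilon,K_0$ such that*
$$\mathbb P(\exists k\ge K:x_k\in J)\ge K^{-\kappa'}$$
*for all $K\ge K_0$ and all tame $(\varepsilon,T)$-regular laws with $T\ge K^{1/\nu+\delta}$.*

Taking $\mu=\mathcal D$ completes the proof of Theorem 1.

*Proof.* Let $\delta'>0$ be sufficiently small in terms of $\delta$ and $\kappa'$. Note that $\sum_{k<K}w_k^\nu\le CK^{\theta\nu}$. By (8), in Cases 1 and 2 it suffices to reach a fixed compact subset of the narrow basins at a time $\tau\ge k_1$ with $S_\tau\ge C_2K^\theta$, for large constants $k_1,C_2$.

**Case 1: $\kappa=\theta q_*$ and $q_*<\nu$.** Choose $q\in(q_*,\nu)$ with $\theta q<\kappa'$. Then $\Lambda(q)>0$, and there is a nonzero $h\ge0$ with $Q(q)h=\Lambda(q)h$.

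Approximate $\sum_ih_i\mathbf 1_{B_i}$ by a smooth function that is compactly supported in the basins with $h_i>0$. In each of them, let it equal $h_i$ on a large interval and be monotone on either side. For a close approximation and a large finite $Y$, its image under $\mathcal L$ is positive on a closed neighborhood $O$ of those minima.

In each of these basins, add a small bump with a larger compact support. Let the bump be constant on a neighborhood of $a_i$ inside $O$, and have nonzero derivative elsewhere in the interior of its support. The resulting $\phi\ge0$ has $f'\phi'\le0$, and $|f'|$ is bounded below on the support of $\phi'$.

Moreover, $\mathcal L\phi>0$ at every point of $\operatorname{supp}\phi$ where $\phi'=0$. Indeed, such a point lies in $O$ or on the boundary of the support, where the integrand is nonnegative and not almost everywhere zero. By compactness and Lemma 4, eventually in the scaling limit,
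$$\mathbb E_k[W_k\phi(x_k^+)]\ge\phi(x_k).\tag{9}$$
Outside the support, this is trivial.

Condition on the event of Lemma 5 for an interval on which $\phi\ge c_0>0$, with $k_1$ large. Then $S_{k_1}\ge1$. Let $\tau$ be the first $k\ge k_1$ with $S_k\ge C_2K^\theta$ or $R_k<k^{1/\nu-\delta'}$. For $k_1\le k<\tau$, we have $k\le CK^{1+O(\delta')}$ and $R_k\le CK^{1/\nu+O(\delta')}=o(T)$. So $\tau$ is bounded and (9) applies before it. Put
$$X_k=S_k^q\,\phi(x_k)\,\mathbf 1\{|g_j|\le YR_j\text{ for }k_1\le j<k\}.$$
By (1), (2), (9) and Lemma 1(3),
$$\mathbb E_{k_1}X_\tau\ge c_0S_{k_1}^q-C\sum_{k\ge k_1}\beta_{1,k}(S_{k_1}^q+k)\ge c_0/2.$$
Stopping with $R_k<k^{1/\nu-\delta'}$ requires $k>2k_1$. By Lemma 1(1), it contributes at most $\sum_{k>2k_1}Ck^2\exp(-ck^{\delta'})\le c_0/4$. Otherwise $X_\tau\le CK^{\theta q}$, because $Y$ is finite. Hence
$$\mathbb P(x_\tau\in\operatorname{supp}\phi,\ S_\tau\ge C_2K^\theta)\ge cK^{-\theta q}.$$

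**Case 2: $\kappa=\theta\nu$.** Let $a_i$ be narrow. Apply Lemma 5 to a small neighborhood of $a_i+\Delta$, with $k_1$ large. With conditional probability at least $cK^{-\theta\nu}$, we have $w_{k_1}g_{k_1}\ge C_2K^\theta$. On this event $u_{k_1}\to1$ as $K\to\infty$, since $R_{k_1}<\bar R$. So $x_{k_1+1}$ is near $a_i$ and $S_{k_1+1}\ge C_2K^\theta$.

**Case 3: $\kappa=n\sigma$.** Let $a$ be a wide minimum at distance $D$ from $A$. Choose $d$ with $|d|<\Delta$ such that $a+(n+1)d$ lies in a narrow basin. Choose $\eta$ so that the closed $(2n+3)\eta$-neighborhood $J$ of this point lies in that basin. All jumps below have tolerance $\eta$.

By Lemmas 5 and 3(2), with probability at least some $2p>0$, the iterates stay in a compact interval $J_0$ of the basin of $a$ from a fixed step on. Let $\mathcal H_k$ be the event that
$$x_j\in J_0\quad\text{and}\quad K^{1/\nu-\delta'}\le R_j\le K^{1/\nu+\delta'}\qquad\text{for }K/2\le j\le k.$$
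By Lemma 1, $\mathbb P(\mathcal H_{2K})\ge2p-o(1)$.

The function $\psi(x)=(|x-a|-\eta)_+^3$ satisfies $\psi\le C|\psi'|$ on $J_0$. On $\mathcal H_k$, for $k\le2K$, (2), (3) and (5) give
$$\mathbb E_k\psi(x_{k+1})\le(1-cK^{-1/\nu-\delta'})\psi(x_k)+CK^{-1+2\delta'}.$$
Iterating shows that $\mathbb E[\psi(x_k);\mathcal H_k]\to0$ uniformly for $K\le k<2K$. Call such a step *favorable* if $\mathcal H_k$ holds and $|x_k-a|\le2\eta$. For large $K$, each step in this range is favorable with probability at least $p$.

At a favorable step, a $d$-jump has conditional probability at least $\pi_K=cK^{-1-2\delta'}$. Let $P$ be the probability that some favorable step is a $d$-jump. Decomposing by the first such step gives $P\ge\pi_KK(p-P)$. Thus $P\ge cK^{-2\delta'}$.

It remains to add $n$ more jumps. Suppose that $\tau\asymp K$ is a stopping time with $R:=R_\tau\in[K^{1/\nu-\delta'},CK^{1/\nu+\delta'}]$. Take small constants $\eta_2\ll\eta_1$. For $0\le i\le\eta_2R$, consider the event that
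$$\sum_{0\le j<i}|g_{\tau+j}|\le\eta_1R\quad\text{and step }\tau+i\text{ is a }d\text{-jump}.$$
The first requirement has probability at least $1/2$ by Markov's inequality. It implies $R_{\tau+i}\le CR$ and $|x_{\tau+i}-x_\tau|\le\eta$. So each event has probability at least $cR^{-\nu}$. For small $\eta_1$ the events are disjoint, and their union has probability at least $cR^{1-\nu}\ge cK^{-\sigma-\delta'}$.

After $n$ repetitions the iterate is in $J$. The total probability is at least $cK^{-n\sigma-(n+2)\delta'}$. ∎

To finish Theorem 2, we prove two lower bounds on $\mathbb P_N(\mathcal E)$. Put $\ell=\log\log N$ and $T=N^{1/\nu}/\ell$. For fixed $\varepsilon$ and large $N$, Lemma 2 shows that the empirical law is tame and $(\varepsilon,T)$-regular with probability at least $3/4$.

**First bound: $\mathbb P_N(\mathcal E)\ge N^{-\kappa-o(1)}$.** Fix $\kappa'>\kappa$. Take $J$ from Lemma 7 and $b$ from Lemma 3(2), and put $n_0=\lceil256/b^2\rceil$. Then choose a small $\delta$, put $K=\lceil N^{1-\delta}\rceil$, and fix a tame regular dataset. Note that $T\ge K^{1/\nu+\delta/2}$.

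Let $\tau$ be the first $k\ge K$ with $x_k\in J$. By Lemmas 7 and 1(1), with probability at least $N^{-\kappa'}/2$, we have $\tau<\infty$ and $R_\tau\ge N^{1/\nu-2\delta}$. We now bound from below the probability that $|u_k|\le b$ for all $k\ge\tau$.

Let $t_i=2^{-i}T$, and let $i_0$ be the least integer with $2t_{i_0}\le bN^{1/\nu-2\delta}$. Then $i_0\le3\delta\log_2N$. Starting at $\tau$, run stages $i=i_0,\dots,0$. Stage $i$ lasts until $n_0$ draws with $|\zeta|>t_i/2$ have occurred, except that stage $0$ waits for $n_0\lceil\ell^3\rceil$ such draws. The stage *succeeds* if all its draws have $|\zeta|\le t_i$.

By (C2) and regularity, $\mu(|\xi|>t_i)\le\frac34\mu(|\xi|>t_i/2)$. So all stages succeed with conditional probability at least
$$4^{-n_0(i_0+\lceil\ell^3\rceil)}\ge N^{-6n_0\delta-o(1)}.$$

Suppose that they do. If stage $i$ begins with $R\ge2t_i/b$, all its steps have $|u|\le b$. By (1), it ends with $R\ge\sqrt{n_0}\,t_i/4\ge2t_{i-1}/b$, so the induction continues. After stage $0$, Lemma 2(3) gives
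$$R\ge4\ell^{3/2}T/b\ge\big(G+\max_j|\xi_j|\big)/b.$$
Hence $|u|\le b$ at every later step as well.

By Lemma 3(2), the probability of leaving the basin using only such steps is at most $CK^{-(\nu-1)/2}$. For small $\delta$, this is negligible compared with $N^{-6n_0\delta-o(1)}$. Therefore $\mathbb P_N(\mathcal E)\ge N^{-\kappa'-6n_0\delta-o(1)}$. Let $\delta\to0$, and then $\kappa'\downarrow\kappa$.

**Second bound: $\mathbb P_N(\mathcal E)\ge N^{1-\nu-o(1)}$.** By reflection, assume that a narrow minimum $a'$ lies to the right of a wide minimum $a$. Put $Z=N/\log^2N$.

Consider the datasets with one *outlier* in $[-2Z,-Z]$ whose other $N-1$ points have a tame $(\varepsilon/2,T)$-regular empirical law. The $N$ possible positions of the outlier give disjoint events. So these datasets have probability at least $cNZ^{-\nu}\ge N^{1-\nu}$. Fix one. For large $N$, its law $\mu$ is $(\varepsilon,T)$-regular, and for $M\ge e_1$,
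$$\Sigma_\mu(M)\le CM^{1-\nu}+\frac1N\sum_{i\ge0}\min\Big\{2Z,\frac{4Z^2}{2^iM}\Big\}\le CM^{1-\nu}+\frac C{\log N}.\tag{10}$$

Let $J$ be a compact interval of positive length in the basin of $a'$. Take $b$ from Lemma 3(2), reduced so that $2b\Delta<|J|$. By Lemmas 5 and 3(2) and by (10), with probability at least some $p>0$, the iterates stay in a compact interval $J_0$ of the basin of $a$ from a fixed step on.

Let $k_2=HN$ for a large integer constant $H$. The number of draws of the outlier before step $k_2$ is binomial with mean about $H$. So $R_{k_2}\ge3Z/b$ with probability at least $1-p/4$. For any fixed $s\in(1,\nu)$, (6) gives $\mathbb ER_{k_2}^s\le CHZ^s$. Thus, for a constant $H'$, with probability at least $p/2$,
$$x_{k_2}\in J_0,\qquad 3Z/b\le R_{k_2}\le H'Z.$$
On this event, $|u_k|\le b$ for all $k\ge k_2$.

Consider the next $\lfloor\eta Z\rfloor$ steps, with $\eta$ a small constant. Require that the outlier be drawn exactly $j$ times, and that the other draws satisfy $\sum(|\zeta|+G)\le Z$. For fixed $j$, the binomial formula and Markov's inequality give this event probability at least $c(Z/N)^j=N^{-o(1)}$.

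On it, the other draws move the iterate by at most $\Delta+o(1)$ in total. The $i$-th draw of the outlier moves it to the right by at least $c(H'^2+i)^{-1/2}-o(1)$, with $c$ independent of $j$. This holds because $w_k$ changes by a bounded factor over the window and $e_k=o(Z)$.

The series $\sum_i(H'^2+i)^{-1/2}$ diverges. So, for a large constant $j$, the iterate passes the right end of $J$. Its steps are shorter than $|J|$, so it visits $J$. From its first visit after step $k_2$, it stays in the basin of $a'$ forever with conditional probability $1-o(1)$, by Lemma 3(2) and (10). This proves the second bound.

Since $\mathcal E\subset\{L=\infty\}$, the two bounds and Appendix B prove Theorem 2. ∎

## D Proof of Corollary 2

By a union bound, it suffices to treat one coordinate. The function $f$ is even. For integers $j\ge0$, we have $f'>0$ on $[j,j+\frac12]\setminus\{0\}$ and $f'(j+\frac34)<0$.

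At a positive zero of $f'$, we have $x>\frac12$ and $|\sin2\pi x|\le1/\pi$. There the term $2\pi^2\cos2\pi x$ of $f''$ exceeds $18$ in absolute value, while the other term is at most $2$. So $f''$ has the sign of $\cos2\pi x$ at each such zero. Hence there is exactly one maximum in $(j+\frac12,j+\frac34)$ and exactly one minimum in $(j+\frac34,j+1)$.

For $\Delta=\frac12$, it follows that $0$ is wide. Every other minimum is narrow and has an arrow to its inner neighbor. Also $D\in(\frac12,\frac34)$.

Let $\nu<1+\mathfrak h$, that is, $r\nu<1$. Let $f_j$ agree with $f$ on $[-j-1,j+1]$, and continue it linearly with slopes $\pm1$. Then $f_j$ satisfies (C1) and (C4). The runs on $f$ and $f_j$ agree until they leave that interval.

For a fixed small $\eta$, the derivative $f'$ is positive on $[j-\eta,j+\frac12+\eta]$. By periodicity, Lemma 3(1) holds on these intervals and their mirror images with $b=1$ and with constants independent of $j\ge2$. Its proof uses only $|f'|\le G$ and the values of $f'$ on the interval.

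For large $j$, (2) gives $|x_k|\le j-\eta$ for all $k\le j$. Apply the lemma with $\tau=j$ and average over datasets:
$$\mathbb P_N\Big(\sup_k|x_k|>j+1\Big)\le C\,\Sigma_{\mathcal D}(e_j)+\mathbb P_N(|\bar\mu|>\varepsilon).$$
Theorem 2 for $f_j$ now gives $\limsup_N(1-p_N)\le C\Sigma_{\mathcal D}(e_j)$, which tends to $0$ as $j\to\infty$.

If $\nu>1+\mathfrak h$, the argument for $r\nu>1$ in Appendix C applies to any nonzero local minimum. It uses only the continuity and boundedness of $f'$ and its sign near that minimum. ∎
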